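# THE JOINT SAMPLE AND MESSAGE COST OF ASYMMETRIC RISK CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A representation meant to serve risk budgets chosen later must usually be learned from data, and the errors it controls are often rare. We determine how many examples and messages this requires with no assumption on the distribution. Consider certification with $m$ groups of severe errors, budgets at least $\alpha_0$, and a benchmark class of VC dimension $v$. We prove that the minimax frontier error of an $M$-message representation learned from $n$ examples, with no budget violated, has order

$$\sqrt{\frac{v}{n\alpha_0}}\;+\;\min\Big\{M^{-1/m},\ \log(1/\alpha_0)\,M^{-2/m}\Big\}.$$

The first term is sharp up to logarithms. The second is sharp up to constants, apart from an additive $O(M^{-1}\log^3M)$ when $m=2$. One learner therefore matches both the sample size needed for a single known budget and the alphabet needed for a known distribution, even when it has far fewer examples than messages. Rare errors cost polynomially in data but polylogarithmically in messages, and at worst they square the alphabet. The upper bound rests on a general reduction that turns distribution-free compression bounds for known sources into agnostic learning guarantees, for any finite decision problem with a safe default.

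## 1 INTRODUCTION

A verifier is useful only if it seldom certifies a false claim. One deployment may tolerate one such error in a hundred and another one in a million, with different limits for different kinds of failure. The verifier is nevertheless built once, from finitely many labeled examples, and it may pass on only a short summary of each input.

Anonymous (2026) asked how large this summary must be. They measure an $M$-message representation by the prediction error it adds at the worst budget, and show that $m$ separately limited error groups give the rate $\Theta(M^{-2/m})$. Their analysis takes the posterior and its law as known, requires a density bounded above and below, and keeps all severe-error probabilities away from zero. They leave open how estimation and compression interact in a learned representation. Their last assumption also excludes a central case of asymmetric control: if no input is nearly safe, a tiny budget can be met only by almost never certifying.

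The natural approaches to learning suggest a tradeoff between data and messages. One can estimate the conditional risks of every message, but this takes at least as many examples as messages, and the alphabet grows exponentially with $m$. Online methods reach the parametric sample rate, but they return a mixture of many predictors, and telling the decoder which one was used multiplies the alphabet.

We show that, up to logarithms, there is no such tradeoff. The minimax error is the sum of a statistical term, already present for one budget and unlimited messages, and a representation term, already present for a known distribution. The representation term also identifies the information cost of asymmetry itself. The rate $M^{-2/m}$ acquires the factor $\log(1/\alpha_0)$ until it saturates at $M^{-1/m}$.

The learning argument does not depend on the geometry of certification. It takes any distribution-free alphabet bound for known sources and produces a learner with essentially that alphabet. Its main step uses the random fluctuations of compression to improve the policies on the inputs not yet encoded. This improvement pays for the fluctuations, so no message's posterior has to be estimated accurately.

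## 2 RELATED WORK

**Risk-constrained learning** provides finite-sample guarantees at a specified budget (Scott & Nowak, 2005; Rigollet & Tong, 2011; Bates et al., 2021). Our statistical term comes from classical tools, namely relative VC deviations (Boucheron et al., 2005) and Assouad's method. What is new is attaining it together with the smallest alphabet.

**Omniprediction** builds one predictor for many later objectives (Gopalan et al., 2022). Hu et al. (2023) allow later constraints, for binary labels and with additive constraint violation. Okoroafor et al. (2025) obtain near-optimal sample complexity for binary labels, and Noarov & Roth (2026) do so with deterministic predictors. Noarov et al. (2025) serve finitely many decision makers at the parametric rate in any dimension. An $\varepsilon$-grid of forecasts on $k+1$ labels has order $\varepsilon^{-k}$ values, the square of the alphabet we obtain for $k\ge3$. Rivkin et al. (2026) show that multiclass omniprediction for all Lipschitz losses on a continuum of actions cannot attain the parametric rate, whereas our action sets are finite. Bateni et al. (2026) minimize a different resource, the number of linear scores.

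**Quantization for decisions** has mainly concerned known sources. Anonymous (2026) is the closest work. We adopt their frontier criterion and adapt their policy repair and their averaging over thresholds. Kartowsky & Tal (2019) obtain the exponent $2/k$ for mutual information and arbitrary sources. Bhatt et al. (2021) find logarithmic alphabet requirements when the mutual information is small. Our covering lemma is a multiscale form of Dudley's (1974) polytope approximation, using Minty's (1962) parametrization. For learned quantizers, classical bounds on excess distortion grow with the number of codewords (Bartlett et al., 1998).

**Reweighting and rounding** supply several ingredients. We use the online minimax method of Lee et al. (2022) with the multiplicative update of Cesa-Bianchi et al. (2007). Building one partition for many queries by reweighting appears in Matoušek (1992), and assigning each point to the first random set containing it appears in Kleinberg & Tardos (2002). Removing shared randomness as in Newman (1991) would multiply the alphabet by roughly $\varepsilon^{-2}$. Lemma C.4, which replaces this factor by a nearly linear additive term, is to our knowledge new.

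## 3 PROBLEM SETUP

### 3.1 Decisions and Risk Groups

There are $k+1$ labels, a finite action set $\mathcal A$, a primary loss $\ell_0$, and severe losses $\ell_1,\dots,\ell_m$. Each loss is a function of the action and the label, with values in $[0,1]$. A *default* action has zero severe loss on every label. The law $P$ of the input and label $(X,Y)$ is arbitrary, and $W$ denotes the posterior of $Y$ given $X$. A randomized policy $\pi$ has expected losses $R_0(\pi)$ and $R(\pi)=(R_1(\pi),\dots,R_m(\pi))$.

In *grouped certification*, the labels are $\{1,\dots,k,S\}$ and the actions are the default $1$ and the certification $S$. For a partition $G_1,\dots,G_m$ of $[k]$ into nonempty groups,

$$\ell_0(a,y)=\mathbf 1\{a\ne y\},\qquad \ell_g(a,y)=\mathbf 1\{a=S,\ y\in G_g\}.$$

This is the two-action problem of Anonymous (2026), without their conditions on the source.

### 3.2 Representations Learned Before Risk Budgets

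Let $\mathcal H$ be a class of measurable maps from inputs to actions, taken countable to avoid measurability issues. It has *dimension at most* $v\ge1$ if, for each action $a$, the sets $\{x:h(x)=a\}$ form a class of VC dimension at most $v$. The benchmark frontier is

$$F_{\mathcal H}(\alpha)=\inf\{R_0(\pi):R(\pi)\le\alpha\},$$

where $\pi$ ranges over finite mixtures of members of $\mathcal H$ and the default. Fix a smallest budget $\alpha_0\in(0,1/2]$ and write

$$\Lambda=1/\alpha_0,\qquad T=\log(1/\alpha_0).$$

**Definition 3.1 (Successful learner).** From $n$ independent examples, a learner outputs a Markov kernel from $X$ to a message $Z$ with at most $M$ values. It also outputs randomized decoders $\widehat\pi_\alpha$ that observe only $Z$. It is *$(\varepsilon,\delta)$-successful* if, for every $P$, with probability at least $1-\delta$,

$$R(\widehat\pi_\alpha)\le\alpha\quad\text{and}\quad R_0(\widehat\pi_\alpha)\le F_{\mathcal H}(\alpha)+\varepsilon\qquad\text{for all }\alpha\in[\alpha_0,1]^m .$$

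The encoder and decoders share no randomness at deployment.

**Definition 3.2 (Minimax frontier error).** For a given class, take the infimum of the $\varepsilon$ admitting an $(\varepsilon,1/4)$-successful learner. Let $\mathcal E_{n,M}$ be the supremum of this quantity over input spaces and classes of dimension at most $v$.

### 3.3 The Alphabet for a Known Source

For weights $\lambda\ge0$, let $L_\lambda=R_0+\lambda^\top R$. Write $V_W(\lambda)$, $V_Z(\lambda)$ and $V_{\mathcal H}(\lambda)$ for its infimum over policies based on $W$, policies based on $Z$, and benchmark mixtures. The default shows that each is at most one.

**Definition 3.3 (Population alphabet).** Let $\kappa_\Lambda(\tau)$ be the least $K$ with the following property. For every finitely supported law of $W$ and every finitely supported distribution $\nu$ on $[0,\Lambda]^m$, some $K$-message encoder satisfies $\int(V_Z-V_W)\,d\nu\le\tau$.

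This encoder knows both the source and $\nu$, and need only perform well on average. Since each $V(\lambda)$ is the infimum over $\alpha$ of the corresponding frontier plus $\lambda^\top\alpha$, any alphabet that preserves the full frontier of every known source within $\tau$ has size at least $\kappa_\Lambda(\tau)$.

## 4 THEORY: THE JOINT COST OF LEARNING AND COMPRESSION

We begin with two severe errors, then state the general law and the reduction behind it. Constants $c,C>0$ depend only on $k$, $m$ and $|\mathcal A|$. Proofs are in Appendices A–D.

### 4.1 Merged versus Separate Control from Data

Take $k=2$, as when a claim can be wrongly certified with no support or with partial support.

**Corollary 4.1 (Same data, different alphabets).** *Let $v\ge2$, $\alpha_0\le1/64$ and $\varepsilon\le c$. Under either grouping, minimax error $\varepsilon$ requires $n\ge cv/(\alpha_0\varepsilon^2)$. It also requires*

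$$M\ge c\min\{\varepsilon^{-1},\sqrt{T/\varepsilon}\}\ \ \text{(merged)},\qquad M\ge c\min\{\varepsilon^{-2},T/\varepsilon\}\ \ \text{(separate)}.$$

*One learner attains both the sample bound, up to logarithmic factors, and the message bound, up to a constant factor. Under separate control it uses an additional $C\varepsilon^{-1}\log^3(1/\varepsilon)$ messages.*

### 4.2 The Minimax Law for General Risk Grouping

Define

$$\Gamma_M=\min\{M^{-1/m},\ T M^{-2/m}\}.$$

**Theorem 4.2 (Sample and message cost).** *In grouped certification with $m$ groups, let $n\ge2$, $M\ge1$, $v\ge m$ and $0<\alpha_0\le(2m+4)^{-2}$. Then*

$$\mathcal E_{n,M}\ge c\left(\min\Big\{1,\sqrt{\frac{v}{n\alpha_0}}\Big\}+\Gamma_M\right),$$

$$\mathcal E_{n,M}\le C\left(\sqrt{\frac{v\log n+\log^6n}{n\alpha_0}}+\Gamma_M+\mathbf 1\{m=2\}\frac{\log^3(2M)}{M}\right).$$

*The first term of the lower bound holds even for one budget known in advance and unlimited messages. The second holds even if $P$ is known.*

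For $m\ne2$, error $\varepsilon$ therefore costs

$$\frac m2\log_2\frac1\varepsilon+\frac m2\log_2\min\Big\{\log\frac1{\alpha_0},\ \frac1\varepsilon\Big\}+O(1)$$

bits. The first summand is the cost of grouping found by Anonymous (2026). The second is the cost of asymmetry. It grows doubly logarithmically in $1/\alpha_0$ and stops growing once it has doubled the code length.

For $m\ge5$ and fixed $v$ and $\alpha_0$, the required alphabet $\varepsilon^{-m/2}$ is polynomially larger than the sample size. Most messages then occur on no training example, and yet all budgets are respected.

### 4.3 When a Population Bound Can Be Learned

The absence of a tradeoff extends to arbitrary finite action sets and losses.

**Theorem 4.3 (From known sources to samples).** *Consider any problem of Section 3.1, any class of dimension at most $v$, and $\varepsilon,\delta\in(0,1/2]$. Put $\mathsf L=\log(1/(\alpha_0\varepsilon\delta))$. There is an $(\varepsilon,\delta)$-successful learner with*

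$$n\le C\,\frac{v\mathsf L+\mathsf L^6}{\alpha_0\varepsilon^2},\qquad M\le C\int_{c\varepsilon}^1\kappa_\Lambda(\tau)\,\frac{d\tau}{\tau}+\frac C\varepsilon\log^3\frac{T}{\varepsilon\delta}.\tag{1}$$

If $\kappa_\Lambda(\tau)\le K_0\tau^{-\gamma}$ with $\gamma>0$, the integral is $O(K_0\varepsilon^{-\gamma})$. At fixed $\alpha_0$ and $\delta$, every power-law bound with exponent above one thus survives learning up to a constant factor. The following bound is always available.

**Proposition 4.4 (Population alphabet).** *For $0<\tau\le1$,*

$$\kappa_\Lambda(\tau)\le C\min\{\tau^{-d},(T/\tau)^{d/2}\},$$

*with $d=k$ for every problem and $d=m$ for grouped certification.*

The proof of Theorem 4.3 starts from many partitions whose average competes with the benchmark at every weight. Sampling cells from them gives one small alphabet with the right expected loss, but the loss can fluctuate by order $M^{-1/2}$. We therefore commit only a quarter of each sampled cell to a message. On the remainder, the policy for each weight moves toward the cell's action or away from it, according to a noisy estimate of which is better. The resulting gain is quadratic in the fluctuation and cancels the variance term in the concentration inequality. The improved policies become the benchmarks for the next phase.

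### 4.4 Choosing the Performance Measure After Encoding

The same reduction applies when even the losses are unknown during training. The *confusion matrix* of a policy is the joint law of its action and the label.

**Corollary 4.5 (All confusion matrices).** *Let $\varepsilon\le1/2$. From $C\varepsilon^{-2}(v\log(1/\varepsilon)+\log^6(1/\varepsilon))$ examples one can learn an encoder with*

$$M\le C\big(\varepsilon^{-k/2}+\varepsilon^{-1}\log^3(1/\varepsilon)\big)$$

*messages and finitely many decoders, such that the following holds with probability at least $3/4$. The confusion matrix of every mixture from $\mathcal H$ is within total variation $\varepsilon$ of that of a mixture of the decoders. For $v\ge k\ge3$, the order of $M$ is optimal already with two actions.*

This representation approximately preserves all Lipschitz objectives and constraints on the confusion matrix, under any grouping.

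## 5 DISCUSSION AND CONCLUSION

We have determined how estimation and compression combine in risk-controlled certification. Data pay for the complexity of the benchmark and for the rarity of the errors. Messages pay for the number of separate limits and, far more slowly, for the range of scales that those limits span. Neither resource can replace the other, and both can be nearly minimized at once.

The statistical term retains logarithmic slack, as does the message term when $m=2$ and $T<\log^3(2M)$. For general problems we do not know whether the additive term in (1) is needed. Our encoders use private randomness, our constants depend on the numbers of labels, actions and groups, and we make no claim about running time.

## A LOWER BOUNDS IN THEOREM 4.2

Number the groups so that $1\in G_1$, and let $\mathbf e_g$ be the $g$-th unit vector. Given $h\in\mathcal H$, consider the budget with $\alpha_g=R_g(h)$ and all other coordinates one. If $\pi$ is feasible at this budget and $\lambda$ is a nonnegative multiple of $\mathbf e_g$, then

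$$R_0(\pi)-F_{\mathcal H}(\alpha)\ge R_0(\pi)-R_0(h)\ge L_\lambda(\pi)-L_\lambda(h).\tag{2}$$

It suffices to prove the two terms of the lower bound separately.

### A.1 Messages

Let $T_0=\log(1/((2m+4)\alpha_0))\ge T/2$. With probability $1/2$, let $X$ be uniform on $[-T_0,0]^m$. Otherwise let $X=(-T_0,\dots,-T_0)$. Choose labels $y_g\in G_g$ with $y_1=1$, and set

$$\Delta(x)=\frac1{1+e^{x_1}+\sum_ge^{x_g}},\qquad P(y_g\mid x)=\Delta(x)e^{x_g},\qquad P(S\mid x)=\Delta(x)(1+e^{x_1}).$$

These probabilities sum to one, and $\Delta\ge1/(m+2)$.

For $\theta\in(-T_0,0)$ and $\lambda=e^{-\theta}\mathbf e_g$, the conditional weighted loss of $S$ minus that of the default is $\Delta(x)(e^{x_g-\theta}-1)$. The Bayes rule $h_{g,\theta}$ therefore certifies when $x_g<\theta$. Let $\mathcal H$ consist of these rules for rational $\theta$. For either action the associated sets form $m$ chains, and a chain isolates at most one point of a given set. Hence the dimension is at most $m$.

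The atom gives $R_g(h_{g,\theta})\ge e^{-T_0}/(2m+4)=\alpha_0$, so the budget in (2) is admissible. Every feasible decoder at that budget has excess at least $V_Z(\lambda)-V_W(\lambda)$.

Fix any randomized $M$-message encoder. For each message of positive probability, define $\bar x_z\in[-T_0,0]^m$ by

$$\exp(\bar x_{z,g})=\mathbb E[\Delta e^{X_g}\mid z]\,/\,\mathbb E[\Delta\mid z].$$

The optimal weighted decoder certifies when $\bar x_{z,g}<\theta$. It loses $\Delta|e^{X_g-\theta}-1|$ whenever $\theta$ lies strictly between $X_g$ and $\bar x_{Z,g}$. We have $|e^s-1|\ge\frac12\min\{1,|s|\}$, and the integral of the right side over $[0,r]$ is at least $\frac14\min\{r,r^2\}$. Averaging over uniform $g$ and $\theta$ gives

$$\mathbb E_{g,\theta}[V_Z-V_W]\ge\frac{\mathbb E\min\{r,r^2\}}{4m(m+2)T_0},\qquad r=\|X-\bar x_Z\|_\infty .$$

Cubes of radius $r_0=\frac12T_0(2M)^{-1/m}$ around the centers cover at most half of the volume. Thus $r\ge r_0$ with probability at least $1/4$, and the average is at least $c\Gamma_M$. By continuity in $\theta$, some $g$ and rational $\theta$ attain at least half of this. The argument applies to every encoder, however it was obtained. □

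### A.2 Examples

Let $X=(j,s)$ be uniform on $[v]\times\{\pm1\}$. For $\sigma\in\{\pm1\}^v$, let $Y=1$ with conditional probability $q_0(1+\eta s\sigma_j)$, and let $Y=S$ otherwise. Here

$$q_0=4\alpha_0\le1/9,\qquad\eta=\min\big\{1/2,\sqrt{v/(512n\alpha_0)}\big\}.$$

Let $h_\sigma$ certify when $s\sigma_j=-1$. These $2^v$ rules form a class of dimension at most $v$. The budget $R_1(h_\sigma)=2\alpha_0(1-\eta)\ge\alpha_0$ does not depend on $\sigma$.

At $\lambda=(1/q_0-2)\mathbf e_1$, the conditional weighted loss of $S$ minus that of the default is $\eta s\sigma_j$. By (2), a feasible policy has excess at least $\eta$ times its probability of disagreeing with $h_\sigma$.

Flipping one $\sigma_j$ changes the sample law by relative entropy at most $16nq_0\eta^2/v\le1/8$, by the chi-squared bound for Bernoulli laws. Pinsker's inequality bounds the total variation by $1/4$. The flip reverses $h_\sigma$ on both points $(j,\pm1)$. Averaged over $\sigma$, the expected disagreement is therefore at least $(1-1/4)/2=3/8$. For some $\sigma$, the disagreement exceeds $1/8$ with probability at least $2/7>1/4$. Hence $\mathcal E_{n,M}\ge\eta/8$. □

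## B THE POPULATION ALPHABET

### B.1 Loss families and profiles

A *loss family of range $B\ge2$* is a finite list of losses $\ell^1,\dots,\ell^N$ with values in $[0,B-1]$, in which the default always has loss at most one. Weighted losses $\ell_0+\sum_g\lambda_g\ell_g$ with $\lambda\in[0,\Lambda]^m$ form such families with $B=2+m\Lambda$.

Write $\ell^i(a,w)$ for the expected loss under a posterior $w$. A *profile* $p\in\mathcal A^N$ specifies one action per loss. The *Bayes profile* of $w$ minimizes each $\ell^i(\cdot,w)$, breaking ties in a fixed order with the default first. For a distribution $\nu$ on $[N]$, set

$$\operatorname{reg}_\nu(p,w)=\sum_i\nu_i\big[\ell^i(p_i,w)-\min_a\ell^i(a,w)\big].$$

A nonincreasing integer function $\kappa$ on $(0,1]$ is an *alphabet bound* if, for all $\tau$, all $\nu$ and every finitely supported law of $W$, some $\kappa(\tau)$ profiles satisfy

$$\mathbb E\min_z\operatorname{reg}_\nu(p^z,W)\le\tau.\tag{3}$$

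Sending the index of the best profile gives an encoder with $\nu$-average excess at most $\tau$. Conversely, the Bayes profiles of such an encoder's message posteriors satisfy (3). Thus the profiles in (3) may be taken to be Bayes profiles, and $\kappa_\Lambda$ is an alphabet bound for every family of weighted losses.

### B.2 A multiscale covering lemma

**Lemma B.1 (Few supporting functions).** *Let $\varphi$ be the minimum of finitely many affine functions on $[0,1]^d$. At each $x$, let $\psi_x$ be one attaining the minimum, with gradient $g(x)$. Suppose $0\le g_j(x)\le H_j(x_j)$, where each $H_j$ is nonincreasing, is bounded by $B'\ge2$, and has integral at most $C_0$. For $0<\tau\le1$, there is a set of at most*

$$C(d,C_0)\min\{\tau^{-d},((\log B')/\tau)^{d/2}\}$$

*points $x'$ such that $\min_{x'}\psi_{x'}\le\varphi+\tau$ everywhere.*

*Proof.* Along a segment parallel to axis $j$, the function $\varphi$ is piecewise affine. At interior points of its pieces the slope equals $g_j$, because $\psi_x$ touches $\varphi$ from above. Divide axis $j$ into at most $1+dC_0/\tau$ intervals on which $\int H_j\le\tau/d$. If $x'$ is the upper corner of the box containing $x$, then

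$$\psi_{x'}(x)\le\psi_{x'}(x')=\varphi(x')\le\varphi(x)+\tau .$$

This proves the first bound.

For the second, divide axis $j$ into the intervals $I_{j,0}=\{H_j\le1\}$ and $I_{j,s}=\{2^{s-1}<H_j\le2^s\}$ for $1\le s\le\lceil\log_2B'\rceil$. There are $J\le C\log B'$ of them, and $\sum_s2^s|I_{j,s}|\le1+2C_0$. On a box $\prod_jI_{j,s_j}$, define

$$y_j(x)=\rho_jx_j-g_j(x)/\rho_j,\qquad\rho_j=(2^{s_j}/|I_{j,s_j}|)^{1/2},$$

with $y_j=0$ if the interval is a single point. The range of $y_j$ lies in an interval of length $2(2^{s_j}|I_{j,s_j}|)^{1/2}$. For $x,x'$ in the box, $\psi_x(x')\ge\psi_{x'}(x')$ and $ab\le(a+b)^2/4$ give

$$\psi_{x'}(x)-\varphi(x)\le\sum_j\big(g_j(x')-g_j(x)\big)(x_j-x_j')\le\tfrac14\|y(x)-y(x')\|^2 .$$

Cut each range into pieces of length $2\sqrt{\tau/d}$, and keep one point from each nonempty resulting class. By Cauchy–Schwarz, the number of points over all boxes is at most

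$$\prod_j\sum_s\Big(1+\sqrt{d\,2^s|I_{j,s}|/\tau}\Big)\le\Big(J+\sqrt{dJ(1+2C_0)/\tau}\Big)^d .$$

This is $O((J/\tau)^{d/2})$ when $J\le1/\tau$. Otherwise the first bound is already of at most that order. □

### B.3 Proof of Proposition 4.4

We show that every loss family of range $B$ has an alphabet bound of order $\min\{\tau^{-d},((\log B)/\tau)^{d/2}\}$ with $d=k$, and that $d=m$ suffices for weighted certification losses.

In both cases, up to a term independent of the action,

$$\ell^i(a,w)=\langle\gamma_{i,a},x(w)\rangle,\qquad x(w)\in[0,1]^{d+1},\quad\gamma_{i,a}\in[0,B]^{d+1},$$

and the default has coefficients at most one. In general, take $x(w)=w$. In certification, put $\Delta=w_S-w_1$ and $q_g=\sum_{y\in G_g}w_y$. One all-default profile handles every $w$ with $\Delta\le0$. For the rest, take $x=(\Delta,q_1,\dots,q_m)$, so that the two actions cost $\Delta$ and $\lambda^\top q$.

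Regret is homogeneous in $x$, so it suffices to cover the $d+1$ faces on which one coordinate equals one. On a face, let $\varphi(x)=\sum_i\nu_i\min_a\langle\gamma_{i,a},x\rangle$. This is a minimum of affine functions indexed by profiles. Let $\psi_x$ correspond to a profile that is optimal at $x$ for every $i$. Comparison with the default shows that an optimal action has $\gamma_{i,a,j}x_j\le d+1$. Lemma B.1 therefore applies with

$$H_j(t)=\sum_i\nu_i\sum_a\gamma_{i,a,j}\mathbf 1\{\gamma_{i,a,j}t\le d+1\},$$

which is nonincreasing, is at most $|\mathcal A|B$, and has integral at most $|\mathcal A|(d+1)$. At every posterior, one of the resulting profiles has regret at most $\tau$. For weighted losses $\log B\le CT$, which proves the proposition. □

## C LEARNING ONE ALPHABET FOR MANY LOSSES

Fix a loss family of range $B$ with alphabet bound $\kappa$. Constants in this appendix are absolute.

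Augment the input to $\xi=(X,\omega)$, where $\omega$ is a sequence of independent uniform variables private to the encoder. The learner can attach such a sequence to each example. Policies are now deterministic functions of $\xi$, and a *fresh* coordinate is one not used earlier. For a set $E$ of augmented inputs, write

$$L_i(b;E)=\mathbb E[\mathbf 1_E(\xi)\,\ell^i(b(\xi),Y)],$$

omitting $E$ when it is the whole space. Every sample is independent of earlier ones, and probability statements are conditional on the preceding construction. If one of the stated events fails, the output may be arbitrary.

### C.1 Concentration

**Lemma C.1.** *Let $x_t\in[0,b]$ be a finite adapted sequence. Let $\Sigma$ be its sum and $\overline\Sigma$ the sum of its conditional means. For $0<\zeta\le1$ and $u>0$, each of*

$$\Sigma\le(1+\zeta)\overline\Sigma+bu/\zeta,\qquad(1-\zeta)\overline\Sigma\le\Sigma+bu/\zeta$$

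*fails with probability at most $e^{-u}$.*

*Proof.* For $0\le s\le\zeta$ we have $e^{\pm s}\le1\pm s+\zeta s$. Apply this with $s=\zeta x_t/b$, and use Markov's inequality for the resulting exponential supermartingales. □

Call a sample *$\sigma$-accurate* for a family of nonnegative functions if each empirical mean $\widehat\mu$ and true mean $\mu$ satisfy $|\sqrt{\widehat\mu}-\sqrt\mu|\le\sigma$. For a finite family $\mathcal F$ with values in $[0,b]$, this holds with probability at least $1-\delta$ once

$$n\ge4b\sigma^{-2}\log(2|\mathcal F|/\delta).\tag{4}$$

To see this, set $\gamma=b\log(2|\mathcal F|/\delta)/n$ and take $\zeta=\min\{1,\sqrt{\gamma/\mu}\}$ in Lemma C.1. If $\mu\ge\gamma$, then $|\widehat\mu-\mu|\le2\sqrt{\gamma\mu}$. Otherwise $\widehat\mu\le3\gamma$. In both cases the square roots differ by at most $2\sqrt\gamma$.

### C.2 Many partitions that are good on average

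**Lemma C.2 (Selection without the posterior).** *For every $\nu$ and $\tau$, there is a random list of $\kappa(\tau)$ Bayes profiles with the following property. For each profile $b$, some randomized rule selects an index $z$ from the list so that*

$$\mathbb E\sum_i\nu_i\big[\ell^i(p_i^z,y)-\ell^i(b_i,y)\big]\le\tau\qquad\text{for every label }y.$$

*Proof.* There are finitely many lists. By (3) and the minimax theorem, for each finite set of posteriors some distribution on lists has $\mathbb E\min_z\operatorname{reg}_\nu(p^z,w)\le\tau$ throughout that set. By compactness, one distribution works for all $w$.

Now fix $b$ and consider the finite game between a label and a map from lists to indices. Against a label distribution $w$, selecting the profile of least regret at $w$ has expected payoff at most $\tau$. A second application of the minimax theorem gives the rule. □

Suppose we have several partitions of a set $D$, with a profile attached to each cell. Their *pooled policies* $\bar b_i$ choose a partition uniformly, using one fresh coordinate common to all $i$. They then play the $i$-th action of the cell containing $\xi$.

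**Lemma C.3 (Pooled partitions).** *Let a set $D$ and policies $b_i$ with $L_i(b_i)\le3$ be given. Let $0<\tau\le1$, $0<\beta\le1/50$ and $u=\log(3N/\delta)$. From $n_0=\lceil Bu/\beta^2\rceil$ examples one can construct $n_0$ partitions of $D$, each into $\kappa(\tau)$ possibly empty cells carrying Bayes profiles. With probability at least $1-\delta$,*

$$L_i(\bar b_i;D)\le L_i(b_i;D)+\tau P(D)+20\beta\qquad\text{for all }i.\tag{5}$$

*Proof.* Give each loss initial weight one. In round $t$, let $\nu$ be proportional to the weights and draw a list from Lemma C.2. Partition $D$ by the index $z_t(\xi)$ selected for the profile $(b_i(\xi))_i$, using a fresh coordinate for the selection. Then draw an example $(\xi_t,Y_t)$ and set

$$x_{ti}=\mathbf 1_D(\xi_t)\,\ell^i\big(p_i^{z_t(\xi_t)},Y_t\big),\qquad x'_{ti}=\mathbf 1_D(\xi_t)\big[\ell^i(b_i(\xi_t),Y_t)+\tau\big].$$

Both lie in $[0,B]$. Multiply weight $i$ by $1+(\beta/B)(x_{ti}-x'_{ti})$.

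Given the past, the list and the selection coordinate are independent of $Y_t$, $\mathbf 1_D(\xi_t)$ and $(b_i(\xi_t))_i$. Lemma C.2 therefore makes the total weight a nonnegative supermartingale. With probability at least $1-\delta/3$, every final weight is at most $e^u$. Using $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, and $(x-x')^2\le B(x+x')$, we obtain

$$(1-\beta)\sum_tx_{ti}\le(1+\beta)\sum_tx'_{ti}+Bu/\beta .$$

Apply Lemma C.1 to both sums with $\zeta=\beta$, revealing each list before its example. The averages of the conditional means are $L_i(\bar b_i;D)$ and $\mu_i=L_i(b_i;D)+\tau P(D)\le4$. Outside a further event of probability $2\delta/3$,

$$(1-\beta)^2L_i(\bar b_i;D)\le(1+\beta)^2\mu_i+3\beta\qquad\text{for all }i.$$

This gives (5), since $19/(1-\beta)^2\le20$. □

### C.3 Encoding a constant fraction of the inputs

**Lemma C.4 (One phase).** *Under the hypotheses of Lemma C.3, let $K=\kappa(\tau)+\lceil1/\beta\rceil$. From $CB\beta^{-2}\log(BNK/\delta)$ examples one can construct disjoint sets $A_1^*,\dots,A_K^*\subseteq D$ and policies $b_i'$ that are constant on each $A_j^*$ and equal $b_i$ outside $D$. For an absolute constant $C_1\ge1$, with probability at least $1-8\delta$,*

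$$L_i(b_i')\le L_i(b_i)+\tau P(D)+C_1\beta u\quad\text{for all }i,$$

$$P\Big(D\setminus\bigcup_jA_j^*\Big)\le\tfrac{11}{12}P(D)+C_1\beta u .$$

*Proof.* Start with the partitions of Lemma C.3. The first three steps make every relevant loss on a cell $O(\beta)$, independently of $B$.

*Step 1: split heavy cells.* Take a sample that is $\sqrt\beta$-accurate for the cell indicators. Using a fresh coordinate, split each cell $E$ into $1+\lfloor\widehat P(E)/\beta\rfloor$ equally likely parts with the same profile. Since $P(E)\le2\widehat P(E)+2\beta$, each part has mass at most $4\beta$. Add empty cells so that every partition has exactly $K$ cells. Denote the $n_0K$ cells by $E_c$ and their profiles by $p^c$.

*Step 2: remove costly actions.* Take a sample that is $\sqrt\beta$-accurate for all $L_i(p_i^c;E_c)$. Whenever the estimate is at least $9\beta$, replace $p_i^c$ by the default. A replaced action had true loss at least $4\beta\ge P(E_c)$, so the replacement does not increase loss. Afterwards,

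$$L_i(p_i^c;E_c)\le16\beta\qquad\text{for all }i,c.\tag{6}$$

Let $\bar b_i$ now denote the pooled policies of the modified partitions. They still satisfy (5), so $L_i(\bar b_i;D)\le5$.

*Step 3: repair the pooled policies.* Take a sample that is $\sqrt\beta$-accurate for all $L_i(\bar b_i;E_c\setminus O)$, where $O$ ranges over unions of at most $1/\beta$ cells. For each $i$, start with $O_i=\varnothing$. While some cell has $\widehat L_i(\bar b_i;E_c\setminus O_i)\ge16\beta$, add it to $O_i$.

Each addition increases $L_i(\bar b_i;O_i)$ by at least $9\beta$ and $P(O_i)$ by at most $4\beta$. The process thus stops within $5/(9\beta)$ additions, and accuracy applies throughout. At termination, $e_i:=L_i(\bar b_i;O_i)\ge2P(O_i)$, and $L_i(\bar b_i;E_c\setminus O_i)\le25\beta$ for all $c$.

Let $b_i^\circ$ play the default on $O_i$ and $\bar b_i$ on the rest of $D$. For every cell $E_c$ and every $U\subseteq D$,

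$$L_i(b_i^\circ;E_c)\le29\beta,\qquad L_i(\bar b_i;U)-L_i(b_i^\circ;U)\le e_i,\tag{7}$$

and

$$L_i(b_i^\circ;D)\le L_i(\bar b_i;D)-e_i/2.\tag{8}$$

*Step 4: sample cells.* Draw $c_1,\dots,c_K$ independently and uniformly from all cells. Put $U_0=D$, $A_j=E_{c_j}\cap U_{j-1}$ and $U_j=U_{j-1}\setminus A_j$. For a fixed $i$, define

$$x_j=L_i(p_i^{c_j};A_j),\qquad x_j^\circ=L_i(b_i^\circ;A_j),\qquad d_j=x_j-x_j^\circ .$$

Each partition has $K$ cells, and $U_{j-1}$ does not depend on the pooling coordinate. Given $c_1,\dots,c_{j-1}$, the conditional means of $x_j$, $x_j^\circ$ and $P(A_j)$ are therefore

$$L_i(\bar b_i;U_{j-1})/K,\qquad L_i(b_i^\circ;U_{j-1})/K,\qquad P(U_{j-1})/K .$$

By (6) and (7), $|d_j|\le29\beta$ and $d_j$ has conditional mean at most $e_i/K$.

Set $s=1/(200\beta)$. Since $\exp(sd_j-s^2d_j^2)\le1+sd_j$, the exponential of $\sum_j(sd_j-s^2d_j^2)$ has mean at most $\exp(se_i)$. With probability at least $1-\delta$, for all $i$,

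$$\sum_j(d_j-sd_j^2)\le e_i+u/s.\tag{9}$$

Apply Lemma C.1 to $x_j$ with $\zeta=1$, and to $P(A_j)$ with $\zeta=1/2$. Outside an event of probability $2\delta$, we have $\sum_jx_j\le10+16\beta u$ for all $i$, and $\frac12P(U_K)\le\sum_jP(A_j)+8\beta u$. Since $P(U_K)=P(D)-\sum_jP(A_j)$, the latter gives

$$\sum_jP(A_j)\ge P(D)/3-6\beta u.\tag{10}$$

*Step 5: cancel the variance.* Take a sample that is $\beta$-accurate for every $x_j$ and $x_j^\circ$, and for the two sums $\sum_jx_j$ and $\sum_jx_j^\circ$, for all $i$. The sums are means of functions bounded by $B$, because the $A_j$ are disjoint. Each individual estimate is at most $(\sqrt{29\beta}+\beta)^2\le50\beta$. Thus, with $\widehat d_j=\widehat x_j-\widehat x_j^\circ$,

$$\theta_{ij}:=\tfrac12-s\widehat d_j\in[\tfrac14,\tfrac34].$$

Let $\omega'$ be a fresh coordinate. On $A_j\cap\{\omega'\le\theta_{ij}\}$, let $b_i'$ play $p_i^{c_j}$. Elsewhere in $D$, let it play $b_i^\circ$. Every $b_i'$ is then constant on

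$$A_j^*=A_j\cap\{\omega'\le1/4\},$$

and (10) gives the claimed bound on the remaining mass.

For the loss, use $-2\widehat d_jd_j\le-d_j^2+(\widehat d_j-d_j)^2$ to obtain

$$L_i(b_i';D)-L_i(b_i^\circ;D)=\sum_j\theta_{ij}d_j\le\frac12\sum_j(d_j-sd_j^2)+\frac s2\sum_j(\widehat d_j-d_j)^2.\tag{11}$$

By (9), the first term is at most $e_i/2+100\beta u$. Accuracy gives $(\widehat x-x)^2\le2\beta^2(\widehat x+x)$ for each estimated quantity. Hence

$$\sum_j(\widehat d_j-d_j)^2\le4\beta^2\sum_j(x_j+\widehat x_j+x_j^\circ+\widehat x_j^\circ)\le C\beta^2(1+\beta u),$$

where we used $\sum_jx_j^\circ\le5$, the bound on $\sum_jx_j$, and accuracy for the two sums. This estimate does not grow with $K$. The second term of (11) is thus at most $C\beta u$. Adding (8) cancels $e_i/2$, and (5) gives the loss bound.

Finally, (4) bounds each sample size by $CB\beta^{-2}\log(BNK/\delta)$. In Step 3, the accuracy contributes one factor $\beta^{-1}$ and the logarithm of the family size contributes the other. Lemma C.3, the four accuracy events and Step 4 fail with total probability at most $8\delta$. □

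### C.4 Encoding all inputs

**Proposition C.5 (A common representation).** *Let $\varepsilon\le1/50$, and let policies $b_i$ with $L_i(b_i)\le2$ be given. From $CB\varepsilon^{-2}\log^6(BN\kappa(\varepsilon)/(\varepsilon\delta))$ examples one can construct an encoder with*

$$M\le C\int_{\varepsilon/2}^1\kappa(\tau)\,\frac{d\tau}\tau+\frac C\varepsilon\log^3\frac N{\varepsilon\delta}$$

*messages and decoders $\pi_i$ such that, with probability at least $1-\delta$, $L_i(\pi_i)\le L_i(b_i)+50\varepsilon$ for all $i$.*

*Proof.* Let $\rho=11/12$, and let $J$ be the least integer with $\rho^J\le\varepsilon$. Apply Lemma C.4 for $r=0,\dots,J-1$, with confidence parameter $\delta/(8J)$, the corresponding $u$, and

$$\tau_r=\varepsilon\rho^{-r/2}\le1,\qquad\beta=\varepsilon/(C_1Ju).$$

Phase $r$ uses the current policies and the set $D_r$ not covered by earlier sets $A_j^*$. Initially $D_0$ is the whole space.

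Inductively $P(D_r)\le\rho^r+r\varepsilon/J$, which is at most $2\rho^r$ for $r<J$. The total increase in each loss is at most

$$\varepsilon+2\varepsilon\sum_{r\ge0}\rho^{r/2}\le48\varepsilon .$$

In particular, the hypothesis $L_i\le3$ holds in every phase. Playing the default on $D_J$ costs at most a further $P(D_J)\le2\varepsilon$.

Later phases do not alter the policies on earlier sets $A_j^*$. The final policies are therefore constant on all these sets and on $D_J$. The encoder reports which of them contains $\xi$, using $1+\sum_r\kappa(\tau_r)+J\lceil1/\beta\rceil$ messages. Monotonicity gives

$$\kappa(\tau_r)\le C\int_{\sqrt\rho\,\tau_r}^{\tau_r}\kappa(\tau)\,\frac{d\tau}\tau ,$$

and summing proves the message bound. Summing the $J$ sample sizes proves the sample bound. □

## D FROM WEIGHTS TO BUDGETS: COMPLETING THE PROOFS

We take $\varepsilon$ below a small constant and obtain error $C\varepsilon$. Rescaling $\varepsilon$ gives the stated results. The failure probability $\delta$ is divided among a bounded number of stages.

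### D.1 Feasibility at every budget

**Lemma D.1.** *Let $\eta\le1/2$. Suppose that decoders $\pi_1,\dots,\pi_N$ for one encoder satisfy*

$$\min_iL_\lambda(\pi_i)\le V_{\mathcal H}(\lambda)+\eta\qquad\text{for all }\lambda\in[0,\Lambda]^m.\tag{12}$$

*From $C\log(2N/\delta)/(\alpha_0\eta^2)$ further examples one can construct decoders that, with probability at least $1-\delta$, are feasible and have excess at most $9\eta$ at every $\alpha\in[\alpha_0,1]^m$.*

*Proof.* Add the default to the list. Since $V_{\mathcal H}(\lambda)-\lambda^\top\alpha\le F_{\mathcal H}(\alpha)$, the minimax theorem gives a mixture $\pi$ with

$$R_0(\pi)+\Lambda\sum_g(R_g(\pi)-\alpha_g)_+\le F_{\mathcal H}(\alpha)+\eta .$$

If $\pi$ violates a budget, replace it by the default with probability equal to the largest value of $(R_g-\alpha_g)/R_g$ over violated coordinates. There $R_g\ge\alpha_0$, so this probability is at most the penalty term. We obtain a feasible mixture $\pi^*$ with excess at most $\eta$.

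Take a sample that is $\eta\sqrt{\alpha_0}$-accurate for all $m+1$ risks of the listed decoders. The triangle inequality in weighted $\ell_2$ extends this accuracy to all mixtures. Let $\widehat\pi_\alpha$ minimize $\widehat R_0$ over mixtures satisfying $\widehat R\le(1-\eta)^2\alpha$. It is feasible, because

$$\sqrt{R_g(\widehat\pi_\alpha)}\le(1-\eta)\sqrt{\alpha_g}+\eta\sqrt{\alpha_0}\le\sqrt{\alpha_g}.$$

Playing $\pi^*$ with probability $(1-2\eta)^2$, and the default otherwise, satisfies the empirical constraints and has excess at most $5\eta$. Since $|\widehat R_0-R_0|\le2\eta$ on all mixtures, the excess of $\widehat\pi_\alpha$ is at most $9\eta$. □

### D.2 Proof of Theorem 4.3

Let $\mathcal T$ consist of zero and the values $\Lambda(1+\varepsilon)^{-j}$, $j\ge0$, down to the first that is at most $\varepsilon$. Then $|\mathcal T|\le C\varepsilon^{-1}\log(\Lambda/\varepsilon)$. Rounding $\lambda\in[0,\Lambda]^m$ up to $\widetilde\lambda\in\mathcal T^m$ gives $\lambda\le\widetilde\lambda\le(1+\varepsilon)\lambda+\varepsilon\mathbf 1$. Consequently,

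$$L_\lambda\le L_{\widetilde\lambda},\qquad V_{\mathcal H}(\widetilde\lambda)\le V_{\mathcal H}(\lambda)+(m+1)\varepsilon.\tag{13}$$

We use the relative VC inequalities (Boucheron et al., 2005, Theorem 5.1) together with Sauer's lemma. For a class of sets of VC dimension at most $v$, and $n\ge v$, they give with probability at least $1-\delta$

$$\sup_E\Big|\sqrt{\widehat P(E)}-\sqrt{P(E)}\Big|\le2\sqrt{\frac{v\log(2en/v)+\log(8/\delta)}n}.$$

Apply this to the sets $\{h(X)=a,\ Y=y\}$ for each pair $(a,y)$, and to the sets $\{Y=y\}$. Each $L_\lambda(h)$ is a combination of their probabilities with coefficients in $[0,B]$, where $B=2+m\Lambda$. By the weighted triangle inequality, $Cv\mathsf L/(\alpha_0\varepsilon^2)$ examples are $\varepsilon$-accurate for all weighted risks of $\mathcal H$ and of the default. An empirical minimizer $b_\lambda$ then satisfies $\sqrt{L_\lambda(b_\lambda)}\le\sqrt{V_{\mathcal H}(\lambda)}+2\varepsilon$, so

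$$L_\lambda(b_\lambda)\le V_{\mathcal H}(\lambda)+8\varepsilon\le2\qquad(\lambda\in\mathcal T^m).\tag{14}$$

Apply Proposition C.5 to these $N=|\mathcal T|^m$ losses with $\kappa=\kappa_\Lambda$. By (13), the resulting decoders satisfy (12) with $\eta=C\varepsilon$, and Lemma D.1 completes the construction. The bounds (1) follow from $\log N\le C\log(T/(\varepsilon\delta))$ and $\kappa_\Lambda(\varepsilon)\le C\varepsilon^{-k}$. □

### D.3 Upper bound in Theorem 4.2

It remains to remove $T$ from the additive term in (1), and to remove that term altogether when $m=1$. Take $\delta=1/4$. Every sample below is within the bound (1).

Apply Lemma C.3 to the policies in (14), with $D$ the whole space and $\tau=\beta=\varepsilon$. The pooled policies $\phi_\lambda$, for $\lambda\in\mathcal T^m$, satisfy

$$L_\lambda(\phi_\lambda)\le V_{\mathcal H}(\lambda)+C\varepsilon\le2.\tag{15}$$

At each $\xi$ they play a common Bayes profile, which certifies exactly when $\lambda^\top q<\Delta$ for the associated posterior. Their certification sets $\Omega_\lambda$ therefore shrink as $\lambda$ increases.

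*One group.* Take a sample that is $\varepsilon$-accurate for all grid-weighted risks of the $\phi_t$ and the default. Let $\varphi(x)$ be the minimum of $\widehat R_0+\Lambda x\widehat R_1$ over these policies, for $x\in[0,1]$. Any choice of active slopes is nonincreasing, lies in $[0,\Lambda]$, and has integral at most one. Lemma B.1 selects at most $C\min\{\varepsilon^{-1},\sqrt{T/\varepsilon}\}$ policies that approximate $\varphi$ within $\varepsilon$. By accuracy, (15) and (13), they satisfy (12) with $\eta=C\varepsilon$. Their certification sets are nested, so one message more than their number suffices to implement all of them.

*At least two groups.* Estimate every $P(\Omega_{t\mathbf e_g})$, $t\in\mathcal T$, within $\varepsilon$. For each $g$, sort the values $t$ into classes according to $\lfloor\widehat P(\Omega_{t\mathbf e_g})/\varepsilon\rfloor$. For $\lambda\in\mathcal T^m$, let $\lambda_g^+$ be the largest value in the class of $\lambda_g$, and set

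$$\lambda_g'=\max\{\lambda_g,\ \varepsilon\lambda_g^+\}.$$

Each $\lambda_g'$ is either $\varepsilon\lambda_g^+$ or a grid value in $[\varepsilon\lambda_g^+,\lambda_g^+]$. There are at most $1+1/\varepsilon$ classes per coordinate, so $\lambda'$ takes at most $C\varepsilon^{-3m}$ values.

Let $\phi_\lambda'$ certify on $\Omega_\lambda\cap\bigcap_g\Omega_{\lambda_g^+\mathbf e_g}$. Since $\Omega_\lambda\subseteq\Omega_{\lambda_g\mathbf e_g}$, the intersection removes mass at most $3m\varepsilon$, and it increases no severe risk. Applying (15) at the weight $\lambda_g^+\mathbf e_g$ gives $\lambda_g^+R_g(\phi'_\lambda)\le2$. Because $\lambda_g'\le\lambda_g+\varepsilon\lambda_g^+$,

$$L_{\lambda'}(\phi_\lambda')\le L_\lambda(\phi_\lambda)+5m\varepsilon\le V_{\mathcal H}(\lambda)+C\varepsilon .$$

For each distinct $\lambda'$, use a new $\varepsilon$-accurate sample to select the empirically best $\phi'_\lambda$ among those $\lambda$ that map to it. Its $\lambda'$-weighted risk is at most $V_{\mathcal H}(\lambda)+C\varepsilon\le2$ for each such $\lambda$.

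Now apply Proposition C.5 to these $N\le C\varepsilon^{-3m}$ losses. Since $\lambda'\ge\lambda$, (13) shows that its decoders satisfy (12) with $\eta=C\varepsilon$. By Proposition 4.4,

$$M\le C\min\{\varepsilon^{-m},(T/\varepsilon)^{m/2}\}+C\varepsilon^{-1}\log^3(1/\varepsilon).$$

For $m\ge3$, the first term absorbs the second.

*Conclusion.* In both cases Lemma D.1 supplies the budget decoders. Given $n$ and $M$, choose $\varepsilon$ to be a large constant times the expression in the claimed upper bound. If this exceeds the small constant fixed above, the default alone proves the claim. Otherwise $\mathsf L\le C\log n$, and the construction uses at most $n$ examples and $M$ messages. □

### D.4 Proofs of the corollaries

Corollary 4.1 follows from Appendices A and D.3 with $m=1$ and $m=2$.

For Corollary 4.5, take all losses whose entries lie in an $\varepsilon$-grid of $[0,1]$. They form a family of range $B=2$, with any action as default, and $\log N\le C\log(1/\varepsilon)$. Appendix B.3 gives the alphabet bound $C\tau^{-k/2}$. Empirical minimization as in Appendix D.2, followed by Proposition C.5, uses the stated resources. For every $[0,1]$-valued loss, one of the resulting decoders is within $C\varepsilon$ of the infimum over $\mathcal H$.

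Fix a mixture $h$ from $\mathcal H$, and write $P_h$ for its confusion matrix. The minimax theorem gives a mixture $\pi$ of the decoders with

$$\max_{0\le\ell\le1}\langle\ell,\ P_\pi-P_h\rangle\le C\varepsilon .$$

The left side is the total variation distance.

For optimality, use Appendix A.1 with $m=k$ and $\alpha_0=(2k+4)^{-2}$. The weights there are at most $2k+4$. Matching confusion matrices within $\varepsilon$ thus gives $V_Z-V_W\le(2k+5)\varepsilon$ at each of them, which forces $M\ge c\varepsilon^{-k/2}$. □
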